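# Minimax Adaptation to Continuous Covariate Shift via Multiaccurate Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous covariate shift, a learner holds $N_0$ labeled examples and predicts on an unlabeled stream of length $T$ whose input distribution drifts at average speed $\nu$. Existing guarantees pay the full error of estimating the time-varying density ratio, which is of order $(d\nu)^{1/3}$ for a $d$-dimensional ratio model. We show that this error need only be paid at second order, with no assumption on the label distribution. For any ratio class with pseudo-dimension $d$ and values in $[0,B]$, and with $n=N_0/B$, we obtain average excess risk
$$\tilde O\Big(n^{-1/2}+T^{-1/2}+\nu^{1/3}+d/n+\sqrt{d/n}\,\min\big\{1,\sqrt{d/T}+(d\nu)^{1/4}\big\}\Big).$$
Misspecification adds only the $L^1$ approximation error, and the dimension disappears once $n\ge d^2$. We prove a matching lower bound for the average risk when $T\min\{1,\sqrt{d\nu}\}\le N_0$ or $n\ge d^2$, and for the last-round risk without this restriction. For the logistic regression ratio model and convex losses, we also give a polynomial-time method whose online error does not depend on the ratio model.

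## 1 Introduction

A predictor is often deployed on inputs that are distributed differently from its training inputs. Under *covariate shift* the law of the label given the input is unchanged, so the test risk equals the training risk weighted by the ratio of input densities [2]. Zhang, Zhang, Zhao and Sugiyama [1] introduced a sequential version, in which test inputs arrive one at a time from distributions $\mathcal D_1,\dots,\mathcal D_T$. They measure the drift by $V_T=\sum_{t\ge2}\|\mathcal D_t-\mathcal D_{t-1}\|_1$. We write $\nu=V_T/T$.

Their main theorem assumes that every ratio equals $\exp(-\theta^\top\phi(x))$ for some $\theta\in\mathbb R^d$, with $\|\theta\|\le S$ and $\|\phi\|\le R_\phi$. With the factors produced by its proof [1, Theorem 3 and Appendices D.4–D.5], it bounds the average excess risk by
$$\mathrm{poly}(\beta)\cdot\tilde O\Big(\sqrt{d/N_0}+d^{2/3}T^{-1/2}+d^{2/3}(\nu/\alpha)^{1/3}\Big). \tag{1}$$
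Here $\beta=e^{SR_\phi}$, and $\alpha=\min_{\|a\|=1}\mathbb E_{\mathcal D_0}|a^\top\phi|$ is at most $R_\phi/\sqrt d$. A matching lower bound, and guarantees for neural network and kernel ratio models, are left open there.

The proof of (1) uses dynamic regret bounds for exp-concave losses, which have since been made optimal in $d$ [7]. Substituting the optimal rate would lower the drift term to $d^{1/6}(\nu/\alpha)^{1/3}$, which is still at least of order $(d\nu)^{1/3}$. This route can go no further for small $\nu$. It bounds the excess risk by the $L^1$ error of the estimated ratio, and tracking a distribution on $d$ points in $L^1$ already costs $(d\nu)^{1/3}$ [8].

We show that prediction is easier than this. Let $B$ bound the ratios, put $n=N_0/B$, and define
$$\Psi_0=\frac1{\sqrt n}+\frac1{\sqrt T}+\nu^{1/3},\qquad 
\Psi=\Psi_0+\frac dn+\sqrt{\frac dn}\,\min\Big\{1,\sqrt{\frac dT}+(d\nu)^{1/4}\Big\}. \tag{2}$$

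- **Upper bound (Theorem 1).** The rate $\tilde O(\Psi)$ is attainable for every ratio class of pseudo-dimension $d$, without knowing the drift. The guarantee involves neither $\alpha$ nor a parameter norm, and it allows misspecification.
- **Lower bound (Theorem 2).** Every term of $\Psi$ is necessary, including the one with exponent $1/4$. The terms of $\Psi_0$ are necessary already in the model of [1], which settles the tightness question raised there.
- **Efficient method (Theorem 3).** For convex losses and ratios in a reproducing kernel Hilbert space, which covers the model of [1], a polynomial-time method removes $d$, $\alpha$ and $\beta$ from the online terms. For strongly convex risks it attains $\tilde O(N_0^{-1}+T^{-1}+\nu^{2/3})$.

**Technical Contributions.** We train a randomized labeler offline. It need not predict labels well. Its errors only have to be nearly orthogonal to every difference of two candidate ratios, with a tolerance proportional to the norm of that difference. Adding its pseudo-labels to importance weighting multiplies the ratio estimation error by about $\sqrt{d/n}$. For the lower bound, we hide many weak signals in one bounded regression function, so that a single labeled sample must serve many separate testing problems along the stream.

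## 2 Preliminaries

This section reviews the closest work and the ideas we borrow.

**Continuous Distribution Shift.** The exp-concave dynamic regret bound of Baby and Wang [4] was improved in its dimension dependence in [5, 6, 7]. With labeled feedback, the exponent in $\nu^{1/3}$ is classical; see [11]. Our window selection is Lepski's method, used under drift in [9, 10]. The time partition in Appendix B follows [12], and the gradual-drift device in our last-round lower bound follows [8].

**Doubly Robust Estimation.** Adding an imputation term to importance weighting is due to Robins, Rotnitzky and Zhao [13]. For one-step covariate shift it is analyzed in [14, 15], where the gain comes from an accurate regression estimate. We assume no such estimate.

The closest result is by Wang and Shah [16]. For i.i.d. data, an $s$-sparse logistic propensity score in $p$ dimensions and an arbitrary regression function, they reduce the bias of a weighted mean to order $s\log p/n$ by enforcing moment conditions. Gu et al. [17] study second-order errors for black-box classes in i.i.d. semiparametric problems. The part $n^{-1/2}+d/n$ of (2) therefore has precedents. Our contribution is the rate under drift, with unequal sample sizes, together with its lower bound. Perturbing the design and the regression function together, as in our Instance C, is an idea from [18].

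**Multiaccuracy.** Multiaccuracy was introduced in [19]. Kim et al. [20] showed that it makes a predictor's average valid on every target whose ratio lies in the test class, up to the multiaccuracy error. That error is first order, about $\sqrt{d/n}$ here. Our labelers use defensive forecasting [21] with online-to-batch conversion, as in [22, 23] and, for kernels, [24]. We prove the versions we need.

## 3 Adapting to Continuous Covariate Shift

We state the problem, reduce it to two online estimation tasks, and then give upper and lower bounds.

### 3.1 Problem Setup

The learner receives a sample $S_0$ of $N_0\ge3$ i.i.d. labeled examples from $\mathcal D_0$. In each of $T\ge2$ rounds it outputs $\hat w_t\in\mathcal W$ and then observes an independent unlabeled $x_t\sim\mathcal D_t$. The distributions are fixed in advance.

**Assumption 1.** All $\mathcal D_t$ have the same conditional law of $y$ given $x$ as $\mathcal D_0$, and the input density ratios $r_t^*=d\mathcal D_t/d\mathcal D_0$ are at most $B$.

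Inputs lie in $\mathcal X\subseteq\mathbb R^k$ and have norm at most $R$. The sets $\mathcal W\subset\mathbb R^k$ and $\mathcal Y\subset\mathbb R$ are compact, and $\mathcal W$ has diameter $D$. The loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ is continuous and $G$-Lipschitz in its first argument. It is normalized so that $\ell_w(x,y)=\ell(w^\top x,y)\in[0,1]$. Let $R_t(w)=\mathbb E_{\mathcal D_t}\ell_w$, with minimizer $w_t^*$, and define
$$\mathcal E_t=R_t(\hat w_t)-R_t(w_t^*),\qquad \mathfrak R_T=\frac1T\sum_{t=1}^T\mathcal E_t .$$

**Assumption 2.** The learner is given a class $\mathcal H$ of functions $\mathcal X\to[0,B]$ with pseudo-dimension at most $d$, where $d\ge k$. That is, the sets $\{(x,z):h(x)\ge z\}$, $h\in\mathcal H$, have VC dimension at most $d$.

We impose the usual measurability conditions on $\mathcal H$. The class of [1], truncated at $B$, satisfies Assumption 2 with $k=d$, even with no bound on $\theta$. Clipped ReLU networks also have finite pseudo-dimension.

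Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $\mathcal D_0$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal W$. The approximation error and the local drift are
$$\Delta_t=\inf_{h\in\mathcal H}\|h-r_t^*\|_1,\qquad v_t(m)=\max_{1\le j\le m}\|\mathcal D_{t-j}-\mathcal D_t\|_1\quad(1\le m<t).$$
For $\delta\in(0,1/2]$, put
$$\kappa=1+GDR,\qquad \iota=\log(\kappa N_0T/\delta),\qquad \varepsilon=\sqrt{d\iota/n}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 3.2 Importance Weighting with Pseudo-Labels

Take three disjoint parts $S^1,S^2,S^3$ of $S_0$, each of size $N=\lfloor N_0/3\rfloor$.

**Candidate ratios.** Round each $h\in\mathcal H$ down to multiples of $B/N$. Keep one rounded function for each vector of values on the inputs of $S^1$, and add the zero function. Call this finite set $\mathcal G$. For the analysis, let $h_t\in\mathcal G$ minimize $\|h_t-r_t^*\|_1$.

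**Labeler.** Let $\mathcal W_0\subseteq\mathcal W$ be a $D/(\kappa N_0)$-net of size at most $(3\kappa N_0)^k$. Define the tests
$$\mathcal F=\Big\{\lambda(h-h')\ell_w:\ h,h'\in\mathcal G,\ w\in\mathcal W_0,\ \lambda\in\{j/(2BN):j\in[N]\}\Big\}.$$
Start with weights $W_0(f)=1$ and pass through the examples $(x_i,y_i)$ of $S^2$. At step $i$, let $q_i(x)$ be the smallest maximizer of $y\mapsto\sum_fW_{i-1}(f)f(x,y)$ over $\mathcal Y$. Then set
$$Z_i(f)=f(x_i,y_i)-f(x_i,q_i(x_i)),\qquad W_i(f)=W_{i-1}(f)\,(1+Z_i(f)). \tag{3}$$
The *pseudo-label* of an input $x$ is $\tilde y=q_I(x)$, where $I$ is drawn afresh, uniformly from $[N]$. We attach pseudo-labels to $S^3$ and to the stream.

**Predictor.** Let $P$ be the law of $(x,y,\tilde y)$ for $(x,y)\sim\mathcal D_0$, given $S^1$ and $S^2$. Let $\hat P$ be its empirical version on $S^3$. Put
$$e_w=\ell_w(x,y)-\ell_w(x,\tilde y),\qquad \tilde R_t(w)=\mathbb E_{x\sim\mathcal D_t,\,\tilde y}\,\ell_w(x,\tilde y).$$
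Assumption 1 gives $R_t(w)=\tilde R_t(w)+P[r_t^*e_w]$. Given a continuous estimate $A_t$ of $\tilde R_t$ and an estimate $\hat r_t\in\mathcal G$, we output
$$\hat w_t\in\arg\min_{w\in\mathcal W}\ A_t(w)+\hat P[\hat r_te_w]. \tag{4}$$

**Proposition 1.** *With probability at least $1-\delta$, for all $t$ and all choices of $A_t$ and $\hat r_t$,*
$$\mathcal E_t\lesssim\|A_t-\tilde R_t\|_\infty+\varepsilon\,\frac{\|\hat r_t-h_t\|_2}{\sqrt B}+\kappa\sqrt{\iota/n}+\varepsilon^2+\Delta_t .$$

In [1, Proposition 1] the ratio error has a constant coefficient. Here it has coefficient $\varepsilon$. The new first term comes from a supervised problem, because the learner can pseudo-label every input.

### 3.3 Online Risk and Density Ratio Estimation

The two estimates need different amounts of history, so each selects its own window. Let $c_1,c_2$ be large absolute constants. In round 1, output any $\hat w_1$. For $t\ge2$ and $1\le m<t$, define
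$$A_{t,m}(w)=\frac1m\sum_{j=1}^m\ell_w(x_{t-j},\tilde y_{t-j}),\qquad \zeta_m=c_1\kappa\sqrt{\iota/m},$$
$$L_{t,m}(h)=\tfrac12\hat P[h^2]-\frac1m\sum_{j=1}^mh(x_{t-j}),\qquad \xi_m=c_2(\varepsilon^2+d\iota/m).$$
The function $L_{t,m}$ is the least-squares ratio objective of [3].

Set $A_t=A_{t,\hat m}$, where $\hat m$ is the largest $m$ such that $\|A_{t,m}-A_{t,j}\|_\infty\le4\zeta_j$ for all $j\le m$.

For the ratio, let $\mathcal C_0=\{h\in\mathcal G:\hat Ph\le4\}$ and
$$\mathcal C_m=\Big\{h\in\mathcal C_{m-1}:L_{t,m}(h)\le\min_{\mathcal G}L_{t,m}+2B\xi_m\Big\}.$$
Take $\hat r_t$ from the last nonempty set.

**Proposition 2.** *If $\varepsilon$ is below a small absolute constant, then with probability at least $1-\delta$, for all $t\ge2$,*
$$\|A_t-\tilde R_t\|_\infty\lesssim\min_{m<t}\big\{\kappa\sqrt{\iota/m}+v_t(m)\big\},$$
$$\|\hat r_t-h_t\|_2^2/B\lesssim\min\Big\{1,\ \varepsilon^2+\Delta_t+\min_{m<t}\{d\iota/m+v_t(m)\}\Big\}.$$

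### 3.4 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every round $t\ge2$ satisfies*
$$\mathcal E_t\lesssim\kappa\sqrt{\frac\iota n}+\min_{m<t}\Big\{\kappa\sqrt{\frac\iota m}+v_t(m)\Big\}+\varepsilon^2+\varepsilon\min\Big\{1,\min_{m<t}\sqrt{\frac{d\iota}m+v_t(m)}\Big\}+\Delta_t. \tag{5}$$
*On the same event, with $\nu=V_T/T$ in (2),*
$$\mathfrak R_T\lesssim\kappa\iota\,\Psi+\frac1T\sum_{t=1}^T\Delta_t .$$
*If instead $\nu\le2$ bounds every step $\|\mathcal D_t-\mathcal D_{t-1}\|_1$, $t\ge2$, then $\mathcal E_T\lesssim\kappa\iota\Psi+\Delta_T$.*

**Remark 1 (comparison with previous work).** In the model of [1], $\Delta_t=0$ and we may take $B\le\beta$. For $n\ge d$ we have $\Psi\lesssim\sqrt{d/n}+T^{-1/2}+\nu^{1/3}$. This already removes $d$, $\alpha$ and $\beta$ from both online terms of (1). Moreover,
$$n\ge d^2\quad\Longrightarrow\quad\Psi\asymp\Psi_0. \tag{6}$$
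Indeed, in that case $d/n\le n^{-1/2}$, $d/\sqrt{nT}\le T^{-1/2}$, and
$$\sqrt{d/n}\,(d\nu)^{1/4}=(\nu^{1/3})^{3/4}(d^3/n^2)^{1/4}\le\nu^{1/3}+n^{-1/2}.$$
Below this threshold the last term of $\Psi$ can dominate. For constant $B$ and $N_0=T=1/\nu=d^{3/2}$, bound (1) is vacuous, $(d\nu)^{1/3}=d^{-1/6}$, and $\Psi\asymp d^{-3/8}$. ◁

For the lower bound, take $\mathcal Y=\{\pm1\}$, $\ell(a,y)=|a-y|/2$, $\mathcal W=[-1,1]\times\{0\}$, and a finite $\mathcal X\subset\{1\}\times[0,1]$. Thus $k=2$ and $\kappa\le3$.

**Theorem 2.** *Let $B\ge4$, $d\ge2$ and $\nu\in[0,1]$. For each statement below there is a class $\mathcal H$ satisfying Assumption 2 such that every learner has an instance with all $r_t^*\in\mathcal H$ for which the statement holds. The learner may be randomized and may see the whole stream in advance.*

*(a) $V_T\le\nu T$ and $\mathbb E\,\mathfrak R_T\gtrsim\min\{1,\Psi_0\}$. Here $\mathcal H$ is the logistic regression model of [1], with two features and $\beta=B$.*

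*(b) $V_T\le\nu T$ and $\mathbb E\,\mathfrak R_T\gtrsim\min\{1,\Psi\}$, provided that $T\min\{1,\sqrt{d\nu}\}\le N_0$ or $n\ge d^2$.*

*(c) $\|\mathcal D_t-\mathcal D_{t-1}\|_1\le\nu$ for all $t\ge2$, and $\mathbb E\,\mathcal E_T\gtrsim\min\{1,\Psi\}$.*

Theorem 1 with $\delta=1/T$ matches (b) and (c) up to one logarithmic factor. The exponent $1/4$ arises because Proposition 1 measures the ratio error in $L^2$, while drift is measured in $L^1$. Rearranging a region of mass $p$ uses drift $p$ but moves the ratio by order $\sqrt p$ in $L^2$.

## 4 Instantiation: Logistic Regression and Kernel Models

The method of Section 3 enumerates a set of size exponential in $d$. This section gives a polynomial-time method for a family that contains the model of [1].

**Assumption 3.** The set $\mathcal W$ and the functions $\ell(\cdot,y)$ are convex. There is a known kernel $\mathsf K$ with $\mathsf K(x,x)\le1$ whose Hilbert space norm satisfies $\|r_t^*\|_{\mathsf K}\le\beta$ for all $t$.

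**Example 1 (logistic regression model).** Let $\phi$ take values in a Hilbert space, with $\|\phi\|\le R_\phi$, and let $\beta=e^{SR_\phi}$. The kernel $\mathsf K_0(z,z')=\beta^{-1}\exp(S\langle z,z'\rangle/R_\phi)$ has diagonal at most 1 on the ball of radius $R_\phi$. For $\|\theta\|\le S$,
$$e^{-\langle\theta,\phi(x)\rangle}=\beta\,\mathsf K_0\big(\phi(x),-R_\phi\theta/S\big).$$
These functions, and all their mixtures, therefore have norm at most $\beta$ for $\mathsf K(x,x')=\mathsf K_0(\phi(x),\phi(x'))$.

### 4.1 Gradient Imputation

We impute gradients instead of labels. Put $\Gamma=GR$ and $\tau=DR/N_0$, and smooth the loss to $\bar\ell(a,y)=\frac1{2\tau}\int_{-\tau}^{\tau}\ell(a+s,y)\,ds$. Let $\Pi$ be the projection onto the centered ball of radius $\Gamma$ in $\mathbb R^k$.

Given $w$, let $g_i=\nabla_w\bar\ell(w^\top x_i,y_i)$ for the $i$-th example of $S_0$. Define $\mathbb R^k$-valued functions by $F_1=0$ and
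$$F_{i+1}=F_i+\mathsf K(x_i,\cdot)\big(g_i-\Pi F_i(x_i)\big),\qquad \hat g_w(x)=\frac1{N_0}\sum_{i=1}^{N_0}\Pi F_i(x). \tag{7}$$
After round $t$, feed an online learner the loss
$$f_t(w)=\langle\hat g_{\hat w_t}(x_t),w\rangle+\frac\mu{12}\|w-\hat w_t\|^2 ,$$
and let its next decision be $\hat w_{t+1}$. Here $\mu\ge0$ is a known strong convexity constant of all the $R_t$ on $\mathcal W$.

We use two published deterministic learners. For convex losses with gradients of norm $O(\Gamma)$, the learner of [25] has regret $O(\Gamma D\sqrt{|I|\log(2T)})$ against every fixed point on every interval $I$. If the losses are also $\Omega(\mu)$-strongly convex, Follow-the-Leading-History over gradient descent [26] has regret $O(\Gamma^2\mu^{-1}\log(2T))$ on every interval. We use the first when $\mu=0$ and the second otherwise. Given the kernel values, (7) takes $O(kN_0^2)$ operations per round.

### 4.2 Theoretical Guarantees

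**Theorem 3.** *Under Assumptions 1 and 3, each of the following holds with probability at least $1-\delta$.*

*(a) With $\mu=0$,*
$$\mathfrak R_T\lesssim GDR\sqrt\iota\,\Big(\beta\sqrt{k/N_0}+T^{-1/2}+\nu^{1/3}\Big).$$

*(b) If every $R_t$ is $\mu$-strongly convex with $\mu>0$, then*
$$\mathfrak R_T\lesssim\frac{G^2R^2\iota}\mu\Big(\frac{\beta^2k}{N_0}+\frac1T+\nu^{2/3}\Big).$$

The dimension of $\phi$ does not appear and may be infinite. For fixed $\beta\ge4$ and $k\ge2$, part (a) is optimal up to the logarithm, by Theorem 2(a).

**Discussion on Limitations.** Theorem 1 is a statistical result, and we do not know an efficient method attaining $\Psi$ for general classes. The $d$-dependent lower bounds concern the worst class of pseudo-dimension $d$, and particular classes can be easier. For the average risk, we leave open whether the last term of $\Psi$ is necessary when both $n<d^2$ and $T\min\{1,\sqrt{d\nu}\}>N_0$. We report no experiments.

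## 5 Conclusion

Adapting to continuous covariate shift does not require tracking the density ratio to the accuracy demanded of the predictor. A multiaccurate labeler makes the ratio error a second-order cost (Proposition 1). This gives the rate $\Psi$ for every class of finite pseudo-dimension (Theorem 1), with matching lower bounds in the regimes of Theorem 2. For logistic regression and kernel ratio models with convex losses, the online terms can be freed from the ratio model in polynomial time (Theorem 3).

## References

[1] Y.-J. Zhang, Z.-Y. Zhang, P. Zhao, M. Sugiyama. Adapting to continuous covariate shift via online density ratio estimation. NeurIPS, 2023.

[2] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. J. Statist. Plann. Inference, 2000.

[3] T. Kanamori, S. Hido, M. Sugiyama. A least-squares approach to direct importance estimation. JMLR, 2009.

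[4] D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

[5] Y.-J. Zhang, P. Zhao, M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616.

[6] Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423. See also Y. Wang et al., arXiv:2609.20968.

[7] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

[8] A. Mazzetto, E. Upfal. Nonparametric density estimation under distribution drift. ICML, 2023.

[9] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.

[10] C. Huang, K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304.

[11] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.

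[12] D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.

[13] J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. JASA, 1994.

[14] M. Kato et al. Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv preprint, 2023.

[15] J. Lee, C. Ma. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003.

[16] Y. Wang, R. D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

[17] Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. Electron. J. Statist., 2009.

[19] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

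[20] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. PNAS, 2022.

[21] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[22] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. arXiv:2101.01739.

[23] P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[24] C. Dwork et al. From fairness to infinity: outcome-indistinguishable (omni)prediction in evolving graphs. arXiv:2411.17582.

[25] K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.

[26] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[27] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

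[28] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[29] T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. Ann. Probab., 2005.

## A Omitted Details for Section 3

Each upper bound uses a constant number of events. Dividing $\delta$ among them changes only absolute constants. Lemmas 3–6 are in Appendix C.

### A.1 Proof of Proposition 1

**Lemma 1.** *We have $\log|\mathcal G|\lesssim d\iota$, $\|h_t\|_1\le2$ and $\|h_t\|_2^2\le2B$. With probability at least $1-\delta$, for all $t$, $\|h_t-r_t^*\|_1\le\Delta_t+C\varepsilon^2$, where $C$ is an absolute constant.*

*Proof.* The rounded values of $h$ at $M$ points are determined by the $MN$ indicators $\mathbf 1\{h(x_i)\ge jB/N\}$. By Sauer's lemma there are at most $(MN+1)^d$ value vectors. This bounds $|\mathcal G|$. It also shows that the sets $\{g\ne g'\}$, for rounded functions $g,g'$, have growth function $s(M)\le(MN+1)^{2d}$.

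By the double-sampling bound [27], for $\pi\ge8/N$, the probability that one of these sets has mass above $\pi$ and misses $S^1$ is at most $2s(2N)2^{-\pi N/2}$. This is at most $\delta$ for some $\pi\lesssim d\iota/N$. Outside that event, each $h\in\mathcal H$ is within $B/N+B\pi\lesssim\varepsilon^2$ of its representative in $L^1$.

Since $0\in\mathcal G$, we have $\|h_t-r_t^*\|_1\le1$. Hence $\|h_t\|_1\le2$ and $\|h_t\|_2^2\le B\|h_t\|_1\le2B$. ∎

**Lemma 2.** *With probability at least $1-\delta$, for all $h,h'\in\mathcal G$ and $w\in\mathcal W$,*
$$|P[(h-h')e_w]|+|\hat P[(h-h')e_w]|\lesssim\varepsilon\|h-h'\|_2/\sqrt B+\varepsilon^2.$$

*Proof.* Condition on $S^1$. For $f=\lambda(h-h')\ell_w\in\mathcal F$ we have $|Z_i(f)|\le\lambda|h-h'|(x_i)\le1/2$, so all weights in (3) are positive. The choice of $q_i$ gives $\sum_fW_{i-1}(f)Z_i(f)\le0$. The total weight therefore never increases, and $W_N(f)\le|\mathcal F|$.

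Fix $f$, and let $\mathbb E_i$ condition on the first $i-1$ examples of $S^2$. The product
$$\prod_{i=1}^N\frac{(1+Z_i)^{-1}}{\mathbb E_i(1+Z_i)^{-1}}$$
has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $f$ satisfies
$$-\sum_i\log\mathbb E_i(1+Z_i)^{-1}\le\log W_N(f)+\log(|\mathcal F|/\delta)\le\Lambda,$$
where $\Lambda=1+\log(|\mathcal F|^2/\delta)\lesssim d\iota$.

We have $-\log u\ge1-u$, and $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$. So the left side is at least $\sum_i(\mathbb E_iZ_i-2\mathbb E_iZ_i^2)$. Put $\sigma=\|h-h'\|_2$. Then $\mathbb E_iZ_i^2\le\lambda^2\sigma^2$, and the definition of $\tilde y$ gives $\sum_i\mathbb E_iZ_i=N\lambda P[(h-h')e_w]$. Thus
$$P[(h-h')e_w]\le2\lambda\sigma^2+\frac{\Lambda}{\lambda N}.$$
Let $\lambda^*=\min\{\sigma^{-1}\sqrt{\Lambda/N},1/(2B)\}$. Since $\sigma\le B$, the grid contains a $\lambda\in[\lambda^*/2,\lambda^*]$. This gives the bound $4\sigma\sqrt{\Lambda/N}+4B\Lambda/N$. Exchanging $h$ and $h'$ gives the other sign.

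Given $S^1$ and $S^2$, the variable $(h-h')e_w$ is bounded by $B$ and has second moment at most $\sigma^2$. Bernstein's inequality and a union bound give a bound of the same order for $|(\hat P-P)[(h-h')e_w]|$.

Finally, replacing $w\in\mathcal W$ by its nearest net point changes $e_w$ by at most $2/N_0$. This costs $O(B/N_0)=O(\varepsilon^2)$. ∎

*Proof of Proposition 1.* The objective in (4) minus $R_t(w)$ equals
$$(A_t-\tilde R_t)(w)+\underbrace{\hat P[(\hat r_t-h_t)e_w]}_{\text{term (a)}}+\underbrace{(\hat P-P)[h_te_w]}_{\text{term (b)}}+\underbrace{P[(h_t-r_t^*)e_w]}_{\text{term (c)}}.$$
Lemma 2 bounds term (a). It holds for all pairs in $\mathcal G$, so $\hat r_t$ may depend on all the data.

For term (b), condition on $S^1$ and $S^2$, which fixes $h_t$ and the labeler. Apply Lemma 3 with $\sigma^2=2B$, once to the labels and once to the pseudo-labels. A union bound over $t$ gives $O(\kappa\sqrt{\iota/n}+\iota/n)$, uniformly in $w$.

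Term (c) is at most $\Delta_t+C\varepsilon^2$ in absolute value, by Lemma 1. The excess risk of a minimizer is at most twice the uniform error of its objective. ∎

### A.2 Proof of Proposition 2

**Risk estimate.** Given $S^1$ and $S^2$, the pseudo-labeled inputs are independent. Apply Lemma 3 with $h=1$ and take a union bound over $t$ and $m$. For large enough $c_1$,
$$\|A_{t,m}-\tilde R_t\|_\infty\le\zeta_m+v_t(m).$$
Take $m^*$ from Lemma 4 for the sequences $\zeta_m$ and $v_t(m)$. For $j\le m^*$ we have $\|A_{t,j}-\tilde R_t\|_\infty\le2\zeta_j$, so $\|A_{t,m^*}-A_{t,j}\|_\infty\le4\zeta_j$. Hence $\hat m\ge m^*$, and $\|A_t-\tilde R_t\|_\infty\le6\zeta_{m^*}$. Lemma 4 gives the first claim.

**Ratio estimate.** Bernstein's inequality gives $|\hat Ph-Ph|\le\frac12Ph+O(\varepsilon^2)\le\frac12Ph+1$ for all $h\in\mathcal G$. Thus $h_t\in\mathcal C_0$, and every $h\in\mathcal C_0$ has $Ph\le10$. It follows that $\|\hat r_t-h_t\|_2^2\le12B$. We may now assume $\Delta_t\le1$.

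For $h\in\mathcal G$, put $g=h-h_t$. Given $S^1$, the mean of $L_{t,m}(h)-L_{t,m}(h_t)$ is
$$\tfrac12\|g\|_2^2+\frac1m\sum_{j=1}^mP[(h_t-r^*_{t-j})g].$$
By Lemma 1, the second term is at most $B(\Delta_t+C\varepsilon^2+v_t(m))$ in absolute value.

We have $\frac12|h^2-h_t^2|\le B|g|$ and $\mathbb E_{\mathcal D_s}g^2\le B\|g\|_2^2$. By Bernstein's inequality, simultaneously for all $h,t,m$, the deviation from the mean is at most a constant times
$$\|g\|_2\sqrt{B(\varepsilon^2+d\iota/m)}+B(\varepsilon^2+d\iota/m).$$
Put $\omega_m=\Delta_t+v_t(m)$. For large enough $c_2$, the AM–GM inequality gives
$$\Big|L_{t,m}(h)-L_{t,m}(h_t)-\tfrac12\|g\|_2^2\Big|\le\tfrac14\|g\|_2^2+B(\xi_m+\omega_m). \tag{8}$$
Take $m^*$ from Lemma 4 for $\xi_m$ and $\omega_m$. For $m\le m^*$, (8) gives $L_{t,m}(h_t)\le\min_{\mathcal G}L_{t,m}+2B\xi_m$. So $h_t\in\mathcal C_{m^*}$. The sets are nested, so $\hat r_t\in\mathcal C_{m^*}$ as well. Applying (8) to $\hat r_t$ yields $\frac14\|\hat r_t-h_t\|_2^2\le4B\xi_{m^*}$. Lemma 4 gives the second claim. ∎

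### A.3 Proof of Theorem 1

If $\varepsilon$ exceeds the constant in Proposition 2, then (5) follows from $\mathcal E_t\le1$. Otherwise, combine Propositions 1 and 2 and use $\varepsilon\sqrt{\Delta_t}\le\varepsilon^2+\Delta_t$.

To average (5), fix $m\in[T]$ and use the window $m_t=\min\{m,t-1\}$ in round $t\ge2$. Each increment of the drift enters at most $m$ windows. Hence
$$\frac1T\sum_{t\ge2}m_t^{-1/2}\le\frac3{\sqrt m},\qquad \frac1T\sum_{t\ge2}v_t(m_t)\le m\nu,\qquad \frac1T\sum_{t\ge2}\sqrt{v_t(m_t)}\le\sqrt{m\nu}.$$
For the first minimum over $m$ in (5), take $m=\min\{T,\lceil\nu^{-2/3}\rceil\}$. Since $\nu\le2$,
$$m^{-1/2}+m\nu\lesssim T^{-1/2}+\nu^{1/3}.$$
For the second, take $m=\min\{T,\lceil\sqrt{d/\nu}\rceil\}$. Then
$$\sqrt{d/m}+\sqrt{m\nu}\lesssim\sqrt{d/T}+(d\nu)^{1/4}.$$
When $\nu=0$, take $m=T$ in both. Round 1 contributes at most $1/T$. This proves the average bound.

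Under a per-step bound we have $v_T(m)\le m\nu$. The same windows, capped at $T-1$, give the last claim. ∎

### A.4 Proof of Theorem 2

Any finite set can be embedded in $\{1\}\times[0,1]$, so we describe $\mathcal X$ abstractly. Write $\eta(x)=\mathbb E[y\mid x]$. The point $\circ$ always has $\eta(\circ)=0$. All hidden signs and indices are independent and uniform. We give one prior on instances for each part of $\Psi$ and apply Lemmas 5 and 6. A partition into $K$ blocks means a partition of $[T]$ into $K$ intervals of length at most $2T/K$.

**Instance A: the term $n^{-1/2}$.** Let $\mathcal X=\{\circ,\bullet\}$, with $\mathcal D_0(\bullet)=1/B$ and $\mathcal D_t(\bullet)=1/2$. Set $\eta(\bullet)=s\gamma$, where $\gamma^2=\min\{1,1/(5n)\}$.

Use the model with $\gamma=0$ as the reference law. Lemma 6 applies with $J=1$ and $\rho=n\gamma^2\le1/5$. Every round has expected excess risk at least $\gamma/8$.

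**Instance B: the terms $T^{-1/2}+\nu^{1/3}$.** Take two points $x^\pm$ with labels $\pm1$, and let $\mathcal D_0$ be uniform. Use $K=\max\{1,\lfloor T\nu^{2/3}\rfloor\}$ blocks and put $\gamma^2=K/(10T)$. Each block has its own sign $s$ and uses $\mathcal D_t(x^\pm)=(1\pm s\gamma)/2$. Then $V_T\le2\gamma(K-1)\le\nu T$.

Condition on the other blocks, and let the reference law be uniform on the current block. Lemma 6 applies with $J=1$ and $\rho\le2T\gamma^2/K=1/5$. Every round has expected excess risk at least $\gamma/4\gtrsim T^{-1/2}+\nu^{1/3}$.

In both instances the ratios equal $e^{-\theta^\top\phi}$ for one-hot features $\phi\in\mathbb R^2$ and $\|\theta\|\le\log B$. Choosing the instance with the larger bound proves (a).

**Reductions.** Fix a large absolute constant $d_0$. If $n\ge d^2$, then $\Psi\asymp\Psi_0$ by (6). If $n<d^2$ and $d<d_0$, then $\Psi_0\ge1/d_0$. The remaining terms therefore matter only when $d\ge d_0$ and $n<d^2$, which we now assume. Put $J=\lceil2^{d/2}\rceil$.

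**Instance C: the term $d/n$.** Let $\mathcal X=\{\circ\}\cup\{\pm1\}^J$, and let $U$ be uniform on the cube. Draw a sign $s$ and an index $j\in[J]$. With $\gamma^2=\min\{1/4,d/(20n)\}$, set
$$\mathcal D_t=U,\qquad \mathcal D_0=\Big(1-\frac2B\Big)\delta_\circ+\frac2B(1+\gamma u_j)U,\qquad \eta(u)=\frac{-s\gamma u_j}{1+\gamma u_j}.$$
There are $J\le2^d$ possible ratios, all bounded by $B$, so their class has pseudo-dimension at most $d$. The target label mean is $s\gamma^2/(1-\gamma^2)$.

Relative to the model with $\gamma=0$, an offline example on the cube has likelihood ratio $1+\gamma u_j(1-sy)$. These perturbations are orthogonal for distinct $j$, and $\rho=4n\gamma^2\le d/5$. Every round has expected excess risk at least $\gamma^2/4\gtrsim\min\{1,d/n\}$. In particular, we may assume $n\ge d$ from now on.

**Instance D: the last term.** Put
$$b=\frac d{20},\qquad K=\max\Big\{1,\Big\lfloor\frac Td\min\{1,\sqrt{d\nu}\}\Big\rfloor\Big\},\qquad p=\min\Big\{1,\frac{bK}T\Big\}.$$
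Then $p\asymp\min\{1,d/T+\sqrt{d\nu}\}$, so we must prove a bound of order $\sqrt{pd/n}$. If $p<b/n$, Instance C suffices. Assume $p\ge b/n$.

The proviso in (b), together with $N_0\ge d$, gives $K\le N_0/d$. Set
$$M=\lfloor B/(4p)\rfloor,\qquad L=\lceil K/M\rceil,\qquad \gamma^2=b/(2pn).$$
Since $B\ge4$, we have $M\ge B/(8p)$. Therefore
$$L\gamma^2\le\gamma^2+\frac{8pK\gamma^2}B\le\frac12+\frac{4bK}{N_0}\le1. \tag{9}$$

*Construction.* The input space consists of $\circ$ and $M$ disjoint copies of the cube $\{\pm1\}^{L\times J}$. Let $U_a$ be uniform on copy $a$. For each $(a,l)\in[M]\times[L]$, draw a sign $s_{al}$ and an index $j_{al}\in[J]$. Define
$$\mathcal D_0=\Big(1-\frac{2pM}B\Big)\delta_\circ+\frac{2p}B\sum_{a=1}^MU_a,\qquad \eta(a,u)=\frac12\sin\Big(\gamma\sum_{l=1}^Ls_{al}\,u_{l,j_{al}}\Big).$$
Assign distinct pairs $(a,l)$ to the $K$ blocks. On the block with pair $(a,l)$, let
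$$\mathcal D_t=(1-p)\delta_\circ+p\,(1+u_{l,j_{al}})\,U_a .$$

*Drift.* It is zero if $K=1$. Otherwise $V_T\le2pK\le2bK^2/T\le\nu T$.

*Ratio class.* Index $\mathcal H$ by $(a,l,j)$ and $\lambda\in[0,1]$. The corresponding function equals $\frac B2(1+\lambda u_{l,j})$ on copy $a$ and zero on the other copies. At $\circ$ it equals $(1-p)/(1-2pM/B)\le2$. This class contains every $r_t^*$ and is bounded by $B$.

Consider $d+1$ point–threshold pairs. They touch at most $d+1$ copies. For a touched copy and fixed $(l,j)$, varying $\lambda$ gives at most $d+2$ patterns. All untouched copies give the same pattern. By (9), $L\le\gamma^{-2}\le40n/d\le40d$. The number of patterns is thus at most $1+(d+1)(d+2)\cdot40dJ$, which is below $2^{d+1}$ for $d\ge d_0$. So the pseudo-dimension is at most $d$.

*Signal.* Fix a block with pair $(a,l)$. Write $s=s_{al}$ and $j=j_{al}$, and condition on all other signs and indices. On copy $a$,
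$$\eta=\eta_0+\tfrac12\,s\,u_{l,j}\sin\gamma\cos\vartheta,\qquad \eta_0=\tfrac12\cos\gamma\sin\vartheta,\qquad \vartheta=\gamma\sum_{l'\ne l}s_{al'}u_{l',j_{al'}}.$$
Under $U_a$, the variable $\vartheta$ is symmetric and independent of row $l$, and $\mathbb E\cos\vartheta=\cos^{L-1}\gamma$. Hence
$$\mathbb E_{\mathcal D_t}y=s\cdot\frac p2\sin\gamma\,\cos^{L-1}\gamma .$$
By (9), $\sin\gamma\ge\gamma/2$ and $\cos^{L-1}\gamma\ge1-L\gamma^2/2\ge1/2$. The coefficient of $s$ is therefore at least $p\gamma/8$.

*Information.* Define the reference law by replacing $\eta$ with $\eta_0$ on copy $a$ and deleting the factor $1+u_{l,j}$ in this block. It does not depend on $(s,j)$. The likelihood ratio of an observation differs from 1 only on copy $a$. There it equals
$$1+u_{l,j}\,\frac{s\,y\sin\gamma\cos\vartheta}{2(1+y\eta_0)}\quad\text{for an offline example},\qquad 1+u_{l,j}\quad\text{for an input in the block}.$$
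Under the reference law, row $l$ is uniform and independent of $(\vartheta,y)$ on this copy. The perturbations are thus orthogonal for distinct $j$. The offline perturbation is at most $\gamma$ in absolute value, because $|\eta_0|\le1/2$. So Lemma 6 applies with
$$\rho\le N_0\frac{2p}B\gamma^2+\frac{2T}Kp\le3b\le\frac d5 .$$
By Lemma 5, every round has expected excess risk at least $p\gamma/32\asymp\sqrt{pd/n}$. Choosing the instance among A–D with the largest bound proves (b).

**The last round.** Instances A and C have no drift, so they apply unchanged. In B and D, take $K=1$ and replace $T$ by $m$ in the formulas for $\gamma$ and $p$, where
$$m=\min\{T,\lceil\nu^{-2/3}\rceil\}\ \text{ in B},\qquad m=\min\{T,\lceil\sqrt{d/\nu}\rceil\}\ \text{ in D}.$$
The orders of $\gamma$ and $p$ are unchanged, and $K\le N_0/d$ now holds without the proviso. If $m=T$, there is no drift.

If $m<T$, multiply the perturbation in $\mathcal D_t$, namely $s\gamma$ in B and $u_{l,j}$ in D, by $\lambda_t=\max\{0,1-(T-t)/m\}$. The ratios remain in the respective classes. Only the last $m$ stream inputs carry information, so the bounds on $\rho$ persist. Since $\lambda_T=1$, the signal in round $T$ is unchanged. The drift per step is at most $\gamma/m\le m^{-3/2}\le\nu$ in B, and at most $p/m\le d/m^2\le\nu$ in D. This proves (c). ∎

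## B Omitted Details for Section 4

We prove Theorem 3. Let $\bar R_t$ be the risk under $\bar\ell$. It is convex and differentiable, and $|\bar R_t-R_t|\le\Gamma D/N_0$. Each $g_i$ has norm at most $\Gamma$ and is $(\Gamma N_0/D)$-Lipschitz in $w$. Also $|r_t^*|\le\beta$, and $\beta\ge1$ because $r_t^*$ has mean one.

### B.1 Bias of the Imputed Gradient

We claim that, with probability at least $1-\delta$,
$$\sup_{t,w}\big\|\mathbb E_{x\sim\mathcal D_t}\hat g_w(x)-\nabla\bar R_t(w)\big\|\le\varepsilon_g:=C\beta\Gamma\sqrt{k\iota/N_0}. \tag{10}$$

Fix $w$. Write $z=F_i(x_i)$ and $\pi=\Pi z$. The projection property gives $\langle z-\pi,g_i-\pi\rangle\le0$. In the norm of the $k$-fold product of the Hilbert space,
$$\|F_{i+1}\|^2-\|F_i\|^2\le2\langle z,g_i-\pi\rangle+\|g_i-\pi\|^2\le\|g_i\|^2-\|\pi\|^2\le\Gamma^2 .$$
So $\|F_{N_0+1}\|\le\Gamma\sqrt{N_0}$. By the reproducing property,
$$\Big\|\sum_ir_t^*(x_i)\big(g_i-\Pi F_i(x_i)\big)\Big\|\le\beta\Gamma\sqrt{N_0}.$$
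Each summand has norm at most $2\beta\Gamma$. Their conditional means add up to $N_0(\nabla\bar R_t(w)-\mathbb E_{\mathcal D_t}\hat g_w)$.

A Hilbert-space martingale with $N_0$ increments of norm at most $c$ has norm at most $c\sqrt{2N_0\log(2/\delta')}$ with probability at least $1-\delta'$ [28]. A union bound proves (10) for all $t$ and all $w$ in a $D/N_0^3$-net of size at most $(3N_0^3)^k$.

To extend to all $w$, note that $\langle z-z',\Pi z-\Pi z'\rangle\ge\|\Pi z-\Pi z'\|^2$. Expanding the square then shows that $F\mapsto F-\mathsf K(x,\cdot)\Pi F(x)$ is nonexpansive. Moving $w$ to the net changes each $g_i$, and $\nabla\bar R_t$, by at most $\Gamma/N_0^2$. It therefore changes each $F_i$, and each value of $\hat g_w$, by at most $\Gamma/N_0$. This proves (10).

### B.2 Main Proof

**Partition.** For an interval $I=[s,e]$, let $V_I=\sum_{t=s+1}^e\|\mathcal D_t-\mathcal D_{t-1}\|_1$. Partition $[T]$ greedily into maximal intervals with $|I|V_I^2\le1$, and let $K$ be their number.

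Every interval but the last satisfies $1\le(2|I|)^{1/3}V_{[s,e+1]}^{2/3}$. The sums $V_{[s,e+1]}$ involve disjoint increments. Hölder's inequality gives
$$K\le1+(2T)^{1/3}V_T^{2/3},\qquad\text{so}\qquad K/T\lesssim1/T+\nu^{2/3}. \tag{11}$$
For $t\in I=[s,e]$, put $u_t=w_s^*$. The optimality of $w_s^*$ gives
$$R_t(u_t)-R_t(w_t^*)\le(R_t-R_s)(u_t)-(R_t-R_s)(w_t^*)\le\Gamma V_I\|u_t-w_t^*\|. \tag{12}$$

**One round.** Condition on an $S_0$ satisfying (10). Let $z_t=\|\hat w_t-u_t\|$ and $c_t=(\hat w_t+u_t)/2$. Convexity of $\bar R_t$ and $\mu$-strong convexity of $R_t$ give
$$\langle\nabla\bar R_t(\hat w_t),\hat w_t-u_t\rangle\ge2\big(\bar R_t(\hat w_t)-\bar R_t(c_t)\big)\ge R_t(\hat w_t)-R_t(u_t)+\frac\mu4z_t^2-\frac{4\Gamma D}{N_0}.$$
Let $M_t=\langle\mathbb E_{x\sim\mathcal D_t}\hat g_{\hat w_t}(x)-\hat g_{\hat w_t}(x_t),\ \hat w_t-u_t\rangle$. These are martingale differences with $|M_t|\le2\Gamma z_t$. By (10),
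$$R_t(\hat w_t)-R_t(u_t)\le\underbrace{f_t(\hat w_t)-f_t(u_t)}_{\text{term (a)}}+\underbrace{M_t-\frac\mu{12}z_t^2}_{\text{term (b)}}+\underbrace{\varepsilon_gz_t-\frac\mu{12}z_t^2}_{\text{term (c)}}+\frac{4\Gamma D}{N_0}.$$

**Convex case.** Let $\mu=0$. On each interval, term (a) and (12) sum to $O(\Gamma D\sqrt{|I|\iota})$, because $|I|V_I\le\sqrt{|I|}$. Over all intervals this is $O(\Gamma D\sqrt{KT\iota})$.

By Azuma's inequality, term (b) sums to $O(\Gamma D\sqrt{T\iota})$ with probability at least $1-\delta$. Term (c) is at most $\varepsilon_gD$, which also dominates the last term. Dividing by $T$ and using (11) proves part (a).

**Strongly convex case.** Each $R_t$ is $\Gamma$-Lipschitz. Applying strong convexity at the midpoint of a diameter gives $\mu D\le4\Gamma$. So $f_t$ is $(\mu/6)$-strongly convex, with gradients of norm at most $2\Gamma$. Term (a) therefore sums to $O(\Gamma^2\iota/\mu)$ on each interval.

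The left side of (12) is at least $\frac\mu2\|u_t-w_t^*\|^2$, so it is at most $2\Gamma^2V_I^2/\mu$. It sums to at most $2\Gamma^2/\mu$ on each interval.

By Hoeffding's lemma, $\exp\big(\sum_{s\le t}(\lambda M_s-2\lambda^2\Gamma^2z_s^2)\big)$ is a supermartingale. With $\lambda=\mu/(24\Gamma^2)$, term (b) sums to at most $24\Gamma^2\log(1/\delta)/\mu$ with probability at least $1-\delta$.

Finally, term (c) is at most $3\varepsilon_g^2/\mu$, and $4\Gamma D/N_0\le16\Gamma^2/(\mu N_0)$. Dividing by $T$ and using (11) proves part (b). ∎

## C Technical Lemmas

**Lemma 3.** *Let $(x_i,y_i)_{i\le m}$ be independent. Let $h:\mathcal X\to[0,b]$ be fixed, with $\frac1m\sum_i\mathbb Eh(x_i)^2\le\sigma^2$. For $u\ge1$, with probability at least $1-e^{-u}$,*
$$\sup_w\Big|\frac1m\sum_i\big((h\ell_w)(x_i,y_i)-\mathbb E(h\ell_w)(x_i,y_i)\big)\Big|\lesssim\frac{\sigma(\kappa+\sqrt u)}{\sqrt m}+\frac{bu}m .$$

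*Proof.* Call the supremum $Z$ and fix $w_0\in\mathcal W$. The quantity $h(x_i)(\ell_w-\ell_{w_0})(x_i,y_i)$ is a $G$-Lipschitz function of $h(x_i)(w-w_0)^\top x_i$ that vanishes at zero. With Rademacher signs $s_i$, symmetrization and contraction give
$$\mathbb EZ\lesssim\frac\sigma{\sqrt m}+GD\,\mathbb E\Big\|\frac1m\sum_is_ih(x_i)x_i\Big\|\le\frac{\kappa\sigma}{\sqrt m}.$$
Talagrand's inequality for independent variables [29] gives $Z\lesssim\mathbb EZ+\sigma\sqrt{u/m}+bu/m$ with the stated probability. ∎

**Lemma 4.** *Let $\xi_1\ge\dots\ge\xi_M>0$ with $\xi_{m+1}\ge\xi_m/2$. Let $0\le\omega_1\le\dots\le\omega_M$ with $\omega_1\le\xi_1$. Let $m^*$ be the largest $m$ with $\omega_m\le\xi_m$. Then $\omega_m\le\xi_m$ for all $m\le m^*$, and $\xi_{m^*}\le2\min_m(\xi_m+\omega_m)$.*

*Proof.* For $m\le m^*$, we have $\omega_m\le\omega_{m^*}\le\xi_{m^*}\le\xi_m$. For $m>m^*$, we have $\omega_m\ge\omega_{m^*+1}>\xi_{m^*+1}\ge\xi_{m^*}/2$. ∎

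**Lemma 5.** *In the setting of Theorem 2, suppose $\mathbb E_{\mathcal D_t}y=s\sigma$ for a uniform sign $s$ and a fixed $\sigma>0$. Suppose the laws $\mathbb P_\pm$ of all the data given $s=\pm1$ satisfy $\chi^2(\mathbb P_\pm\|\mathbb Q)\le1/4$ for a common reference law $\mathbb Q$. Then $\mathbb E\,\mathcal E_t\ge\sigma/4$.*

*Proof.* If $w$ is the first coordinate of $\hat w_t$, then $\mathcal E_t=\sigma(1-sw)/2$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we have $\mathbb E[sw]\le\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. ∎

**Lemma 6.** *Let $\mathbb Q$ be a product law. Let $\mathbb P$ have density $\frac1J\sum_{j=1}^J\prod_i(1+g_{ij})$ with respect to $\mathbb Q$, where $g_{ij}$ is a centered function of the $i$-th observation. Suppose that, under $\mathbb Q$, $\mathbb Eg_{ij}g_{ij'}=0$ for $j\ne j'$ and $\sum_i\mathbb Eg_{ij}^2\le\rho$. Then $\chi^2(\mathbb P\|\mathbb Q)\le(e^\rho-1)/J$. This is at most $1/4$ if $\rho\le1/5$, or if $d\ge10$, $J\ge2^{d/2}$ and $\rho\le d/5$.*

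*Proof.* By independence,
$$\chi^2(\mathbb P\|\mathbb Q)=\frac1{J^2}\sum_{j,j'}\Big(\prod_i(1+\mathbb Eg_{ij}g_{ij'})-1\Big).$$
Only the $J$ diagonal terms remain, and each is at most $e^\rho-1$. ∎
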